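\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cube}[1]{\mathbb{F}_2^{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Del}{\textup{Delsarte}}
\newcommand{\DelLin}{\textup{Delsarte}_{\textup{Lin}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{value}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Linear Programming Hierarchies for Binary Codes:\\
Dual Solutions from Pascal's Triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Delsarte's linear program for binary codes of length $n$ is the first
level of a hierarchy of LPs. Loyfer and Linial constructed dual solutions
which, for a fixed relative distance $0<\delta<1/2$, asymptotically match
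the first LP bound at the levels $\ell\leq\log n-\log\log n$.
We give a short, self-contained proof of their theorem, with no
restriction on $\ell$. The new ingredient is a level-one solution built
from a row of Pascal's triangle. It is verified by Pascal's rule and the
Cauchy--Schwarz inequality, without roots of orthogonal polynomials,
eigenvectors, or counting of walks. We pass to level $\ell$ by the lift of
Coregliano, Jeronimo, Jones, Linial and Loyfer, which we write in closed
form and reprove.
\end{abstract}

\section{Introduction}

Let $A(n,d)$ be the maximum number of words in $\cube{n}$ at pairwise
Hamming distance at least $d$. The \emph{rate vs.\ distance problem} asks
for the exponent
\[
    \mathcal{R}(\delta)=\limsup_{n\to\infty}\frac1n
    \log_2 A(n,\lfloor\delta n\rfloor),
    \qquad 0<\delta<1/2 .
\]
With $H$ denoting binary entropy, Gilbert \cite{Gil} and Varshamov
\cite{Var} showed that $\mathcal{R}(\delta)\geq 1-H(\delta)$.
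In the other direction, McEliece, Rodemich, Rumsey and Welch \cite{MRRW}
found a dual solution to Delsarte's linear program \cite{Del} that proves
the \emph{first LP bound},
\[
    \mathcal{R}(\delta)\leq H\big(1/2-\sqrt{\delta(1-\delta)}\big).
\]
The bounds of \cite{MRRW} stood until 2026, when they were improved by
Alrabiah and Guruswami \cite{AG} and by OpenAI; see Barg's account
\cite{Barg}.

Coregliano, Jeronimo and Jones \cite{CJJ} and Loyfer and Linial
\cite{LLnew} extended Delsarte's LP to hierarchies whose $\ell$-th level
deals with $\ell$-tuples of codewords. There is a version for general
codes and a stronger one for linear codes. To extract a bound from either,
one needs dual solutions, and the first were found by Loyfer and Linial
\cite{LL}. Their main theorem \cite[Corollary 2]{LL} provides explicit
solutions, valid for both versions, that match the first LP bound whenever
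$\ell\leq\log n-\log\log n$. The construction multiplies a tensor power of
a squared Christoffel--Darboux kernel by $2^\ell-1$ polynomials that
control its sign.

The shortest route to this theorem that we know of in the literature has
two parts. One is the lift of Coregliano, Jeronimo, Jones, Linial and
Loyfer \cite[Section 3.1]{CJJLL}, which carries any solution from level one
to level $\ell$ without loss. The other, which contains all the analysis,
is a level-one solution that attains the first LP bound. Such a solution
has been obtained in several ways:
\begin{itemize}
    \item from the Christoffel--Darboux formula and the asymptotics of
    Krawtchouk roots \cite{MRRW};
    \item from a Perron eigenvector, with a separate test vector to
    estimate its eigenvalue \cite{BN} (see also \cite{FT,NS05});
    \item by running a three-term recurrence up to its first sign change,
    which is then located by an argument by contradiction \cite{NS09};
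    \item from two Hamming spheres, a polynomial of growing degree, and an
    asymptotic count of long walks in the cube \cite{LLelem}.
\end{itemize}

\subsection{Our Contribution}

\begin{enumerate}
    \item We replace this analysis by one inequality between neighboring
    binomial coefficients. For $2\sqrt n\leq d\leq n/2$, our level-one
    solution is
    \[
        g(x)=2(d-|x|)\,\Gamma(x)^2,
        \qquad
        \Gamma(x)=\sum_{y\in\cube{n}}\binom{m}{|y|-a}(-1)^{\langle x,y\rangle},
    \]
    where $m=\lfloor\sqrt n\rfloor$ and $a$ is given by a formula.
    The whole calculation is display \eqref{eq:pascal}. To our knowledge
    this choice of $\Gamma$ is new. The shape of $g$ is the classical one.

    \item We deduce the theorem of \cite{LL}, for all levels at once.
    With an explicit number $M$, the solution at level $\ell$ is
    \[
        G(x_1,\dots,x_\ell)=M^{p-1}g(x_p),
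    \]
    where $x_p$ is the first non-zero row ($p=\ell$ if there is none).
    For fixed $0<\delta<1/2$, $d=\lfloor\delta n\rfloor$ and large $n$,
    the resulting rate bound is at most the first LP bound plus
    $O(n^{-1/2})$, uniformly in $\ell$. The passage from $g$ to $G$ is the
    lift of \cite{CJJLL} with its recursion solved, and the removal of the
    restriction on $\ell$ is due to that lift.
\end{enumerate}

\subsection{Outline of the Paper}

Section \ref{sec:prelim} fixes notation, recalls the hierarchies, and
presents the level-one solution. Section \ref{sec:dual} derives the main
result, Corollary \ref{cor:main}. For completeness, Section
\ref{sec:linear} treats the other objective function studied in \cite{LL}.
Section \ref{sec:discussion} is a brief discussion. The proofs, which rely
on none of the cited results, are in Appendix \ref{sec:proofs}.

\section{Preliminaries}
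\label{sec:prelim}

Throughout, $n,d,\ell$ are positive integers, $|x|$ is the Hamming weight
of $x$, and $e_1,\dots,e_n$ is the standard basis of $\cube{n}$.
We set $\binom mj=0$ unless $0\leq j\leq m$.
Every $f:\cube{n}\to\R$ has a Fourier expansion
$f=\sum_y\widehat f(y)\chi_y$, where $\chi_y(x)=(-1)^{\langle x,y\rangle}$.
Thus $\widehat f(0)$ is the mean of $f$, and $f(0)=\sum_y\widehat f(y)$.
The same notation applies to functions of a matrix
$X\in\cube{\ell\times n}$, whose rows we call $x_1,\dots,x_\ell$.

\subsection{The Fourier Order}

Write $f\succeq g$ if $\widehat f(y)\geq\widehat g(y)$ for every $y$.
Numbers are treated as constant functions, so $f\succeq c$ means that
$\widehat f(0)\geq c$ and all other coefficients of $f$ are non-negative.
We use three basic facts.
\begin{itemize}
    \item If $f\succeq g$ and $h\succeq0$, then $fh\succeq gh$, because
    $\chi_y\chi_z=\chi_{y+z}$.
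    \item The indicator of a subspace $W$ is $\succeq0$, because it is the
    average of $\chi_y$ over $y\in W^\perp$.
    \item If $h\succeq0$ on $\cube{n}$, then $X\mapsto h(x_i)$ is
    $\succeq0$ on $\cube{\ell\times n}$, because each
    $X\mapsto\chi_y(x_i)$ is a character.
\end{itemize}

\subsection{The Hierarchies and Their Duals}

Call $X\in\cube{\ell\times n}$ \emph{allowed} if each of its rows is zero
or has weight at least $d$. The program $\Del(n,d,\ell)$ maximizes
$\sum_Xf(X)$ over functions $f$ supported on allowed matrices, with
$f(0)=1$, $f\geq0$ and $\widehat f\geq0$. As in \cite{LL}, a
\emph{dual feasible solution} is a function $G:\cube{\ell\times n}\to\R$
such that
\begin{equation}
    \label{eq:dual}
    \widehat G\geq0,\qquad \widehat G(0)>0,\qquad
    G(X)\leq0\ \text{ for every allowed } X\neq0 .
\end{equation}
Its value is $\val(G)=G(0)/\widehat G(0)$. For $M>0$, the first two
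constraints together with $\val(G)\leq M$ are equivalent to
\begin{equation}
    \label{eq:short}
    G(0)>0\qquad\text{and}\qquad G\succeq G(0)/M .
\end{equation}
Such a $G$ certifies that $A(n,d)^\ell\leq\val(G)$. Indeed, if $C$ is a
code of distance at least $d$ and $S=C^\ell$, then
\[
    \widehat G(0)|S|^2
    \leq\sum_Y\widehat G(Y)\Big(\sum_{X\in S}\chi_Y(X)\Big)^2
    =\sum_{X,X'\in S}G(X+X')
    \leq G(0)|S| .
\]

Call $X$ \emph{linearly allowed} if every vector in its row span is zero or
has weight at least $d$. Using these matrices in place of the allowed ones
defines the program for linear codes, $\DelLin(n,d,\ell)$, and its dual.

\subsection{The First LP Bound}

We start from a standard criterion for level one. The form of the solution
goes back to \cite{MRRW}, and the Fourier formulation to \cite{NS05}; see
also \cite[Proposition 2]{LL}.

\begin{proposition}
    \label{prop:criterion}
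    Let $\eta>0$, and let $\Gamma:\cube{n}\to\R$ be a non-zero function
    with
    \[
        \Gamma\succeq0,\qquad 2(d-|x|)\,\Gamma\succeq\eta\,\Gamma .
    \]
    Then $g=2(d-|x|)\Gamma^2$ is dual feasible for $\Del(n,d,1)$, and
    $\val(g)\leq(2d/\eta)\,|\supp\widehat\Gamma|$.
\end{proposition}

The task is to find such a $\Gamma$ with small Fourier support.
Assume $2\sqrt n\leq d\leq n/2$, and put
\begin{equation}
    \label{eq:params}
    m=\lfloor\sqrt n\rfloor,\qquad
    t=d-\sqrt n,\qquad
    a=\Big\lceil\frac n2-\sqrt{t(n-t)}\Big\rceil,\qquad
    r=a+m .
\end{equation}
We place the $m$-th row of Pascal's triangle on the weights $a,\dots,r$:
\begin{equation}
    \label{eq:gamma}
    \widehat\Gamma(y)=\binom{m}{|y|-a}.
\end{equation}

\begin{proposition}
    \label{prop:pascal}
    Let $2\sqrt n\leq d\leq n/2$, and define $r$ and $\Gamma$ by
    \eqref{eq:params} and \eqref{eq:gamma}. Then $r\leq n/2$ and
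    \[
        2(d-|x|)\,\Gamma\succeq\Gamma .
    \]
\end{proposition}

Vectors supported on a short window of weights are familiar from
Rayleigh quotient estimates \cite{BN}, \cite[Lemma 6.1]{Barg}. There they
give an inequality on average, and the Perron--Frobenius theorem supplies
another vector that satisfies it pointwise. Binomial coefficients satisfy
the pointwise inequality themselves. Adding the next or the previous
coefficient to $\binom mj$ multiplies it by $\frac{m+1}{j+1}$ or by
$\frac{m+1}{m+1-j}$, respectively. The two denominators always add up to
$m+2$, so Cauchy--Schwarz eliminates $j$. The ends of the window need no
separate treatment.

\begin{remark}
    Although the proof does not use this, $\Gamma$ is a single Krawtchouk
    polynomial, belonging to a slightly longer cube. We have
    \[
        \sum_y z^{|y|}\chi_y(x)=(1-z)^{|x|}(1+z)^{n-|x|}
        =\sum_kK^{(n)}_k(|x|)\,z^k .
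    \]
    Multiplying by $(1+z)^m$ and reading the coefficient of $z^r$ gives
    $\Gamma(x)=K_r^{(n+m)}(|x|)$.
\end{remark}

\section{Dual Solutions at Every Level}
\label{sec:dual}

\subsection{General Codes}

At level $\ell$, the obstacle is that an allowed matrix may have zero rows,
and a level-one solution is positive at zero. It is overcome by looking
only at the first non-zero row. Let $p(X)$ be the index of that row, with
$p(0)=\ell$. The next proposition is the lift of
\cite[Section 3.1 and footnote 3]{CJJLL} in closed form.

\begin{proposition}
    \label{prop:lift}
    Let $g$ be dual feasible for $\Del(n,d,1)$, with $\val(g)\leq M$.
    Then for every $\ell\geq1$, the function
    \[
        G(X)=M^{p-1}g(x_p),\qquad p=p(X),
    \]
    is dual feasible for $\Del(n,d,\ell)$, and $\val(G)\leq M^\ell$.
\end{proposition}

The three propositions combine to give the main result.

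\begin{corollary}[Main theorem]
    \label{cor:main}
    Let $2\sqrt n\leq d\leq n/2$ and $\ell\geq1$. Define $r$ and $\Gamma$
    by \eqref{eq:params} and \eqref{eq:gamma}, and let
    $M=2d\sum_{k\leq r}\binom nk$. Then
    \[
        G(X)=2M^{p-1}(d-|x_p|)\,\Gamma(x_p)^2,\qquad p=p(X),
    \]
    is dual feasible for $\Del(n,d,\ell)$, and
    $\val(G)^{1/\ell}\leq M\leq n\,2^{nH(r/n)}$.
    In particular, if $0<\delta<1/2$ is fixed, $d=\lfloor\delta n\rfloor$
    and $n\geq n_0(\delta)$, then for every $\ell$,
    \[
        \val(G)^{1/\ell}\leq
        2^{\,nH\left(1/2-\sqrt{\delta(1-\delta)}\right)+O(\sqrt n)},
    \]
    where the implied constant depends only on $\delta$.
\end{corollary}

The range $\ell\leq\log n-\log\log n$ is the theorem of \cite{LL}, realized
by a different family of solutions.

\begin{remark}
    \label{rem:finite}
    Loyfer and Linial also state a finite-length estimate
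    \cite[Proposition 6]{LL} in terms of their own level-one function
    $\Lambda$. With $\delta=d/n$, it bounds the value by
    $(en^{1/\delta})^{2^\ell\log\ell}|\supp\widehat\Lambda|^\ell$.
    For $\ell\geq2$ and $d\leq n/2$, inserting that $\Lambda$ into
    Propositions \ref{prop:criterion} and \ref{prop:lift} gives the same
    estimate with $2\ell$ in place of $2^\ell$. (At $\ell=1$ the prefactor
    degenerates, and the level-one estimate proved in \cite{LL} is that of
    Proposition \ref{prop:criterion}.) Corollary \ref{cor:main} does not
    depend on this remark.
\end{remark}

\subsection{Linear Codes}

A linearly allowed matrix is allowed. Hence the function $G$ of Corollary
\ref{cor:main} is also dual feasible for $\DelLin(n,d,\ell)$, with the same
value.

\section{The Linear-Valued Objective}
\label{sec:linear}

A second result of \cite{LL} concerns an objective that bounds the size of
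a linear code, as opposed to its $\ell$-th power. The dual problem is to
minimize $F(0)$ over $F:\cube{\ell\times n}\to\R$ such that
\begin{equation}
    \label{eq:dual_lin}
    \begin{aligned}
        &\widehat F\geq0,\quad \widehat F(0)=1,\\
        &F(X)\leq1 &&\text{for linearly allowed } X\neq0,\\
        &F(ux^\top)\leq1-\tfrac{1}{2^\ell-1}
            &&\text{for } 0\neq u\in\cube{\ell},\ |x|\geq d .
    \end{aligned}
\end{equation}
The solution below is the one in \cite[Proposition 11]{LL}. We only rewrite
it so that its Fourier transform need not be computed. For
$0\neq u\in\cube{\ell}$, let $W_u=\{ux^\top:x\in\cube{n}\}$, and fix an
index $i(u)$ with $u_{i(u)}=1$.

\begin{proposition}
    \label{prop:linear}
    Let $g$ be dual feasible for $\Del(n,d,1)$, and let
    $h=g/\widehat g(0)-1$. Then
    \[
        F(X)=1+\frac1{2^\ell-1}\sum_{u\neq0}h(x_{i(u)})\,\ind[X\in W_u]
    \]
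    satisfies \eqref{eq:dual_lin}, and $F(0)=\val(g)$.
\end{proposition}

Thus, under the hypotheses of Corollary \ref{cor:main}, the function
\eqref{eq:gamma} yields a solution of value at most $M$ for this objective
too, at every level.

\section{Discussion}
\label{sec:discussion}

Compared with \cite{LL}, the proof dispenses with the product of $2^\ell-1$
polynomials and its sign analysis, the Christoffel--Darboux formula, and
the interlacing and asymptotics of Krawtchouk roots. Compared with lifting
one of the earlier level-one solutions by \cite{CJJLL}, the saving is
Proposition \ref{prop:pascal}. The function $\Gamma$ is explicit, as in
\cite{LLelem}, while the factor that controls the sign stays linear, as in
\cite{MRRW}. As a result, the verification involves only a vertex of the
cube and its neighbors. It holds at finite $n$, and asymptotics enter only
when $H(r/n)$ is evaluated at the end.

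We obtain no new bound on the rate of codes. Proposition \ref{prop:lift}
applies equally to the improved Delsarte certificates described in
\cite{Barg}, but it makes no use of the linearity of a code. Gaining from
the higher levels requires solutions that are positive on some allowed
matrices that are not linearly allowed, since the hierarchy for general
codes is no stronger than its first level \cite{CJJ}.

\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
    Clearly $g(x)\leq0$ for $|x|\geq d$. Also $g(0)=2d\,\Gamma(0)^2>0$,
    since $\Gamma(0)=\sum_y\widehat\Gamma(y)>0$. Multiply the second
    hypothesis by $\Gamma\succeq0$, keep only the constant term of
    $\Gamma^2$, and apply Cauchy--Schwarz:
    \[
        g\ \succeq\ \eta\,\Gamma^2
        \ \succeq\ \eta\sum_y\widehat\Gamma(y)^2
        \ \geq\ \frac{\eta\,\Gamma(0)^2}{|\supp\widehat\Gamma|}
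        \ =\ \frac{g(0)}{(2d/\eta)\,|\supp\widehat\Gamma|}.
    \]
    This is \eqref{eq:short}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pascal}]
    The hypothesis forces $n\geq16$ and $4\leq t<n/2$. Hence
    $\sqrt{t(n-t)}\geq\sqrt{2n}\geq\sqrt n+1$, and so
    $0<a\leq r\leq n/2$. For $a\leq k\leq r$ we have
    $(n-2k)^2\leq4t(n-t)$, or equivalently $4k(n-k)\geq(n-2t)^2$.
    Therefore
    \begin{equation}
        \label{eq:window}
        \big(\sqrt{n-k}+\sqrt k\big)^2=n+2\sqrt{k(n-k)}\geq2(n-t).
    \end{equation}

    After adding $2(n-d)\Gamma$ to both sides, the claim reads
    \[
        2(n-|x|)\,\Gamma\succeq\big(2(n-d)+1\big)\Gamma .
    \]
    Since $2(n-|x|)=\sum_{i=1}^n(1+\chi_{e_i}(x))$, the coefficient of
    $\chi_y$ on the left is
    $\sum_i\big(\widehat\Gamma(y)+\widehat\Gamma(y+e_i)\big)$.
    It is non-negative, which suffices when $\widehat\Gamma(y)=0$.
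    Otherwise $|y|=k=a+j$ with $0\leq j\leq m$. The vector $y$ has $n-k$
    neighbors of weight $k+1$ and $k$ neighbors of weight $k-1$.
    By Pascal's rule, the coefficient is
    \begin{equation}
        \label{eq:pascal}
        \begin{aligned}
            (n-k)\binom{m+1}{j+1}+k\binom{m+1}{j}
            &=(m+1)\left(\frac{n-k}{j+1}+\frac{k}{m+1-j}\right)\binom mj\\
            &\geq\frac{m+1}{m+2}\,\big(\sqrt{n-k}+\sqrt k\big)^2\;
                \widehat\Gamma(y),
        \end{aligned}
    \end{equation}
    where we used Cauchy--Schwarz in the form
    $\frac{\alpha^2}{u}+\frac{\beta^2}{v}\geq\frac{(\alpha+\beta)^2}{u+v}$
    for $u,v>0$. By \eqref{eq:window} and $m+2\geq\sqrt n+1$, the factor
    in front of $\widehat\Gamma(y)$ is at least
    \[
        2(n-t)-\frac{2n}{\sqrt n+1}
        =2(n-d)+\frac{2\sqrt n}{\sqrt n+1}
        \geq2(n-d)+1 . \qedhere
    \]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lift}]
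    If $X\neq0$ is allowed, then $|x_p|\geq d$, so $G(X)\leq0$.
    Put $c=g(0)/M>0$, so that $g-c\succeq0$ by \eqref{eq:short}.
    For every $X$,
    \[
        G(X)-c=\sum_{i=1}^{\ell}M^{i-1}\big(g(x_i)-c\big)\,
        \ind[x_1=\dots=x_{i-1}=0].
    \]
    Indeed, the terms with $i<p$ equal $(M^i-M^{i-1})c$ and add up to
    $(M^{p-1}-1)c$, the term $i=p$ is $G(X)-M^{p-1}c$, and the later terms
    vanish. Each summand is a product of functions that are $\succeq0$.
    Hence $G\succeq c=G(0)/M^\ell$, which is \eqref{eq:short} with
    $M^\ell$ in place of $M$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
    The function $\widehat\Gamma$ is non-negative, non-zero, and supported
    on the Hamming ball of radius $r$. By Proposition \ref{prop:pascal},
    Proposition \ref{prop:criterion} applies with $\eta=1$ and gives
    $\val(g)\leq M$. By Proposition \ref{prop:lift}, $G$ is feasible and
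    $\val(G)\leq M^\ell$.

    Let $\rho=r/n\leq1/2$. The probability distribution
    $\rho^{|y|}(1-\rho)^{n-|y|}$ gives each point of the ball mass at least
    $2^{-nH(\rho)}$. So the ball has at most $2^{nH(\rho)}$ points, and
    $M\leq n2^{nH(\rho)}$. Finally, for fixed $\delta$ and
    $d=\lfloor\delta n\rfloor$, the hypothesis on $d$ holds for large $n$,
    and \eqref{eq:params} gives
    $\rho=1/2-\sqrt{\delta(1-\delta)}+O(n^{-1/2})$. The last claim follows
    because $H$ is smooth on $(0,1)$.
\end{proof}

This completes the proof of the main theorem. The two remaining proofs
concern the supplementary statements.

\begin{proof}[Proof of Remark \ref{rem:finite}]
    Let $s$ be $\delta^{-1}\log\ell$ rounded up to an even integer, so that
    $s\leq2\delta^{-1}\log\ell$. (The logarithm may be natural or binary.)
    The function $\Lambda$ of \cite{LL} is chosen to satisfy the hypotheses
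    of Proposition \ref{prop:criterion} with $\eta$ defined by
    $(n-d+\eta)^s=(n-d)^s+1$. By the mean value theorem and then the
    binomial theorem,
    \[
        \frac d\eta\leq sd\,(n-d+\eta)^{s-1}\leq(n+\eta)^s
        \leq n^s\Big(\frac{n-d+\eta}{n-d}\Big)^s\leq2n^s .
    \]
    Thus $2d/\eta\leq4n^s\leq(en^{1/\delta})^{2\log\ell}$.
    Propositions \ref{prop:criterion} and \ref{prop:lift} now give a
    solution of value at most
    $(en^{1/\delta})^{2\ell\log\ell}|\supp\widehat\Lambda|^\ell$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
    We have $h\succeq0$, $\sum_xh(x)=0$, and $h(x)\leq-1$ for $|x|\geq d$.
    Each term $h(x_{i(u)})\ind[X\in W_u]$ is $\succeq0$, and its sum over
    $X$ is $\sum_xh(x)=0$. So $\widehat F\geq0$ and $\widehat F(0)=1$.
    Also $F(0)=1+h(0)=\val(g)$. Distinct subspaces $W_u$ meet only at $0$,
    so $F(ux^\top)=1+h(x)/(2^\ell-1)$ for $u,x\neq0$, while $F=1$ outside
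    their union. A linearly allowed matrix $ux^\top\neq0$ has $|x|\geq d$,
    and the two remaining constraints follow.
\end{proof}

\end{document}
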